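# Stability and Adaptivity of $\ell_p$-Regularized Learning for GCN: How Far Can a Stable Learner Beat a Linear Filter?

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\ell_p$ penalty with $p<2$ is meant to give a graph convolutional network (GCN) an adaptivity that linear filters lack, and it is believed to cost algorithmic stability. This paper determines the trade-off over all learning algorithms. Given $m$ labeled nodes, we ask by what factor a $\beta$-uniformly stable learner can improve on the minimax squared error of linear methods. When the $\ell_p$ constraint is on the weights, the factor is at most $C(1+m\beta)^{4/p-2}$. The case $p=1$ extends to every symmetric convex class, so on such classes $O(1/m)$-stable learners beat linear methods by at most a constant. When the constraint is on the differences across edges, the largest factor is $\min\{1+m\beta,\sqrt m\}^{1-p/2}$, up to powers of $\log m$. Both exponents are attained. For the edge constraint we also determine, up to powers of $\log m$, the minimax risk of $\beta$-stable learners on every weighted graph. No constant or logarithm depends on the graph or its size.

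## 1 Introduction

Graph convolutional networks [Kipf and Welling, 2017] are a standard tool for predicting node labels from a small labeled sample. Their propagation step can be read as $\ell_2$-based graph smoothing [Ma et al., 2021], which is a linear operation. Linear methods cannot adapt to a signal whose roughness is concentrated in a few unknown places, or which depends on a few unknown features. This has motivated $\ell_1$-based variants such as elastic graph networks [Liu et al., 2021].

The generalization of GCNs is often analyzed through uniform stability [Bousquet and Elisseeff, 2002; Verma and Zhang, 2019]. Liu et al. [2023] joined the two themes. Motivated by graph smoothing, they put an $\ell_p$ penalty on the weights of a single-layer GCN and gave a stability bound for proximal SGD that deteriorates as $p\to1$. They interpreted the bound as a trade-off between sparsity and stability.

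An upper bound for one algorithm cannot show that such a trade-off is unavoidable. Nor does it measure what is gained by giving up stability. We therefore ask: *among all $\beta$-uniformly stable learners, how much of the advantage of $p<2$ over linear filtering remains?*

The contributions are the following.

- **Weights.** For every graph filter and every feature matrix, the advantage is at most $C(1+m\beta)^{4/p-2}$, and the exponent is sharp. On an arbitrary symmetric convex class it is at most $C(1+m\beta)^2$ (Theorem 1).
- **The price of stability on every graph.** For $\ell_p$ graph smoothness, the stable minimax risk is the unconstrained risk plus one geometric quantity, up to logarithms. This quantity is the signal that can be carried by bumps whose supports have mass below $2/(m\beta)$ (Theorem 2).
- **Edges.** For $\ell_p$ graph smoothness, every $\beta$-stable learner is matched by a linear filter, up to logarithms and an additive $2\beta$. The advantage has the sharp exponent $1-p/2$ (Theorem 3). For $p<2$, penalizing weights and penalizing edges thus obey different laws.

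### 1.1 Additional Related Work

**Stability as a Constraint.** Xu et al. [2012] showed that algorithms which identify redundant features are not uniformly stable. Wibisono et al. [2009] bounded the stability of $\ell_p$ regularization. Trade-offs between stability and accuracy have been studied for optimization [Chen et al., 2018] and PAC learning [Dagan and Feldman, 2020]. Closest to our work, Chakraborty et al. [2026] define stability-constrained minimax risks and evaluate them for mean estimation and nonparametric regression. We adopt their viewpoint, and Lemma 1 is their coupling argument. To our knowledge, neither a general comparison of stable and linear learners nor a stable minimax rate on general graphs was known.

**Linear and Adaptive Estimation.** The gap between linear and nonlinear estimators on $\ell_p$ balls is classical [Donoho et al., 1990; Donoho and Johnstone, 1994]. Minimax rates on graphs have been obtained for grids [Hütter and Rigollet, 2016; Sadhanala et al., 2016], for bounded-degree trees [Padilla et al., 2018], and under eigenvalue growth conditions [Kirichenko and van Zanten, 2017]. These works impose no stability constraint.

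**Techniques.** Kolmogorov widths were used for minimax lower bounds by Zhang [2013]. Cutting an embedding into disjointly supported functions by a random partition is due to Lee et al. [2014]. Our partition is a truncated form of $p$-stable hashing [Datar et al., 2004], built from the series of LePage et al. [1981]. The estimator draws on piecewise approximation [Birman and Solomyak, 1967] and on confidence intervals at several scales [Goldenshluger and Nemirovski, 1997].

## 2 Preliminaries and Methodology

Let $G$ be a graph on a finite node set $V$, with edge weights $A_{uv}\ge0$, Laplacian $\mathbf L$ and feature matrix $\mathbf X$. Let $\mu$ be any probability on $V$ with full support. The *mass* of a set is its $\mu$-measure. We write $\|\cdot\|_{L^p}$ for the norm of $L^p(\mu)$, $\|\cdot\|$ for that of $L^2(\mu)$, and $|\cdot|_p$ for the $\ell_p$ norm of a vector. Throughout, $1\le p\le2$, $m\ge3$ and $\Lambda=\log m$. The letters $c,C$ denote positive absolute constants.

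The target is a function $f:V\to[-1,1]$. The sample $D=((v_i,y_i))_{i\le m}$ is i.i.d., with $v_i\sim\mu$, $y_i\in\{\pm1\}$ and $\mathbb E[y_i\mid v_i]=f(v_i)$. A learner outputs $\hat f_D\in\mathbb R^V$. It may use $G$, $\mathbf X$, $\mu$ and the target class. Its *risk* $\mathbb E\|\hat f_D-f\|^2$ is its expected excess squared loss.

**Definition 1.** A possibly randomized learner $\mathcal A$ is *$\beta$-stable* if
$$|\mathbb E_{\mathcal A}\hat f_D(v)-\mathbb E_{\mathcal A}\hat f_{D'}(v)|\le\beta$$
for all $v$ and all $D,D'$ that differ in one example.

Averaging over the internal randomness and clipping to $[-1,1]$ increase neither the risk nor $\beta$. We may therefore take stable learners to be deterministic and $[-1,1]$-valued. Such a learner is $4\beta$-uniformly stable for the squared loss. Conversely, $(1+t)^2-(1-t)^2=4t$ shows that replace-one uniform stability $\gamma$ for the expected squared loss implies Definition 1 with $\beta=\gamma/2$.

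A learner is *linear* if $\hat f_D=\sum_iy_iK_i$, where the $K_i\in\mathbb R^V$ do not depend on the labels. Label propagation, Laplacian smoothing, ridge-trained linear GCNs and kernel ridge regression are examples. For a class $\mathcal F$, let $R_\beta(\mathcal F)$ and $R_{\rm lin}(\mathcal F)$ be the minimax risks of $\beta$-stable learners and of linear learners.

**Lemma 1.** *For a $\beta$-stable learner, let $\Phi(f)=\mathbb E_f\hat f_D$. The risk at $f$ is at least $\|\Phi(f)-f\|^2$, and*
$$\|\Phi(f)-\Phi(f')\|_\infty\le\tfrac{m\beta}{2}\|f-f'\|_{L^1}\qquad\text{for all }f,f'\in[-1,1]^V.$$

*Proof.* The first claim is Jensen's inequality. For the second, use the same nodes under $f$ and $f'$, and couple the labels at $v_i$ so that they differ with probability $|f(v_i)-f'(v_i)|/2$. ∎

### 2.1 $\ell_p$ Constraints on Weights and on Edges

For a graph filter $g(\mathbf L)$, the *weight class* is
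$$\mathcal W_p=\{g(\mathbf L)\mathbf X\mathbf w:\ |\mathbf w|_p\le b\},$$
where $b$ is such that $\mathcal W_p\subset[-1,1]^V$. The *smoothness class* is
$$\mathcal F_p=\{f\in[-1,1]^V:\ \mathcal E(f)\le B\},\qquad \mathcal E(f)=\sum_{\{u,v\}}A_{uv}|f(u)-f(v)|^p .$$

**Definition 2.** A *bump family* is a collection of functions $\varphi_i:V\to[0,1]$ with disjoint supports and $\sum_i\mathcal E(\varphi_i)\le B$. Taking suprema over bump families, set
$$\mathsf S=\sup\sum_i\min\{\|\varphi_i\|^2,1/m\},\qquad
\mathsf N(h)=\sup\Big\{\sum_i\|\varphi_i\|^2:\ \mu(\operatorname{supp}\varphi_i)\le h\text{ for all }i\Big\}.$$

Thus $\mathsf S$ measures the signal in bumps too faint to detect, and $\mathsf N(h)$ measures the signal in narrow bumps. The constant function shows that $\mathsf S\ge1/m$ and that $\mathsf N(h)=1$ for $h\ge1$. Checking one edge at a time gives, for disjointly supported $\varphi_i\geq0$ and signs $\omega_i$,
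$$\mathcal E\Big(\sum_i\varphi_i\Big)\le\sum_i\mathcal E(\varphi_i),\qquad \mathcal E\Big(\tfrac12\sum_i\omega_i\varphi_i\Big)\le\sum_i\mathcal E(\varphi_i).\tag{2.1}$$

## 3 Stable Multiscale Algorithm

This section constructs the learner for $\mathcal F_p$. By the next lemma, it is enough to do well on average against a given prior.

**Lemma 2.** *Let $\mathcal K$ be a compact convex subset of a Euclidean space, and let $\phi(\cdot,f)$ be convex and continuous on $\mathcal K$ for each $f\in\mathcal F$. Suppose $\min_{x\in\mathcal K}\mathbb E_{f\sim\pi}\phi(x,f)\le\gamma$ for every finitely supported prior $\pi$ on $\mathcal F$. Then some $x\in\mathcal K$ has $\phi(x,f)\le\gamma$ for all $f\in\mathcal F$.*

*Proof.* The minimax theorem [Sion, 1958] gives the claim for each finite subset of $\mathcal F$. The compact sets $\{x:\phi(x,f)\le\gamma\}$ therefore have a common point. ∎

We use this with $\phi$ equal to the square root of the risk, which is convex in the learner.

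### 3.1 Nested Partitions and Median Updates

Fix a resolution $h\in[1/m,1]$ and a finitely supported prior $\pi$ on $\mathcal F_p$. Distances, diameters and closed balls refer to the pseudometric
$$\delta(u,v)=\big(\mathbb E_\pi|f(u)-f(v)|^p\big)^{1/p}\le2.$$
Put $r_j=8^{j-1}/m$, and let $J\le C\Lambda$ be the first index with $r_J\ge1/2$.

Let $\mathcal P_0$ be the partition into single nodes. To build $\mathcal P_j$, call the cells of $\mathcal P_{j-1}$ *atoms*, and call a union of atoms a *group* if its diameter is at most $4r_j$.

1. While some group of unassigned atoms has mass at least $h$, start a new cell from a heaviest such group.
2. Attach each unassigned atom that is within distance $r_j$ of a group chosen in step 1 to one such group.
3. While unassigned atoms remain, make a new cell from a heaviest group of them.

A cell is *heavy* if its mass is at least $h$, and *light* otherwise.

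**Lemma 3.** *We have $\mathcal P_J=\{V\}$, and the following hold for $1\le j\le J$.*

*(a) Cells of $\mathcal P_j$ have diameter at most $8r_j$.*

*(b) If $v$ lies in a light cell of $\mathcal P_j$, then $\mu(\mathrm{Ball}(v,r_j))<h$.*

*(c) If $U$ is a union of cells of $\mathcal P_j$, each of mass at most $s$, then $\mu(U\cap\mathrm{Ball}(v,r_j))\le s$ for every $v$.*

The proof is in Appendix II. For a heavy cell $Q$ and a large absolute constant $C_0$, put
$$\bar Y_Q=\frac1{m\mu(Q)}\sum_iy_i\mathbf 1\{v_i\in Q\},\qquad \tau_Q=\frac{C_0\Lambda}{\sqrt{m\mu(Q)}}.$$
To predict at $v$, start from $x=0$. Visit the cells $Q\ni v$ of $\mathcal P_J,\mathcal P_{J-1},\dots,\mathcal P_1$ for as long as they are heavy, and at each one update
$$x\leftarrow\operatorname{median}\{\bar Y_Q-\tau_Q,\ x,\ \bar Y_Q+\tau_Q\}.\tag{3.1}$$
Output the final $x$, clipped to $[-1,1]$.

**Remark 1.** Replacing one example changes each $\bar Y_Q$ by at most $2/(mh)$. The median is $1$-Lipschitz for the maximum norm. By induction over the updates, the learner is $2/(mh)$-stable.

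## 4 Stability and Risk Bounds

We begin with the constraint on the weights. The sharpness statements are proved in Section 5, and the remaining statements in Appendix I.

**Theorem 1.** *For every weight class and every $\beta>0$,*
$$R_{\rm lin}(\mathcal W_p)\le C(1+m\beta)^{4/p-2}\,R_\beta(\mathcal W_p).$$
*For every compact convex $\mathcal F\subset[-1,1]^V$ with $\mathcal F=-\mathcal F$,*
$$R_{\rm lin}(\mathcal F)\le C(1+m\beta)^2\,R_\beta(\mathcal F).$$
*Conversely, if $8\log(4m)\le m\beta\le m^{1/8}$, some weight class satisfies*
$$R_{\rm lin}(\mathcal W_p)\ge c\,(m\beta/\Lambda)^{4/p-2}R_\beta(\mathcal W_p)>0 .$$

**Remark 2.** The second inequality applies to bounded two-layer GCNs with any activation, unrestricted width and $\ell_1$-bounded output weights. On such a class, beating every kernel method by a large factor $\Gamma$ requires $\beta\ge c\sqrt\Gamma/m$, whatever the architecture and the training procedure.

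For the constraint on the edges, the stable minimax risk itself can be identified.

**Theorem 2.** *Let $h_\beta=2/(m\beta)$. For every graph, every $\mu$, and all $B,\beta>0$ and $\varepsilon\in(0,1)$,*
$$\max\Big\{\frac{\mathsf S}{25},\ \frac{\varepsilon^2}4\,\mathsf N\big((1-\varepsilon)h_\beta\big)\Big\}\ \le\ R_\beta(\mathcal F_p)\ \le\ C\Lambda^{12}\Big[\mathsf S+\mathsf N\big((1+\tfrac1m)h_\beta\big)\Big].$$

**Remark 3.** Letting $\beta\to\infty$ shows that $\mathsf S$ is the unconstrained minimax risk, up to logarithms. Uniform stability therefore acts as a resolution limit at mass $2/(m\beta)$. The two bounds agree on this threshold, including the constant $2$.

**Theorem 3.** *In the setting of Theorem 2, the following hold.*

*(i) There is a filter $K:V\times V\to[0,2m\beta]$ such that the $4\beta$-stable linear learner $\hat f_D(v)=\frac1m\sum_iK(v,v_i)y_i$ has risk at most $C\Lambda^{10}R_\beta(\mathcal F_p)+2\beta$ on all of $\mathcal F_p$.*

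*(ii) We have*
$$R_{\rm lin}(\mathcal F_p)\le C\Lambda^{10}\min\{1+m\beta,\sqrt m\}^{1-p/2}\,R_\beta(\mathcal F_p).$$

*(iii) Conversely, if $\min\{m\beta,\sqrt m\}\ge6$, then for some graph and some $B$,*
$$R_{\rm lin}(\mathcal F_p)\ge c\Lambda^{-12}\min\{m\beta,\sqrt m\}^{1-p/2}\,R_\beta(\mathcal F_p).$$

**Remark 4.** The usual stability analysis bounds the excess risk by an empirical term plus a generalization gap of order at least $\beta$. By (i), every such guarantee on $\mathcal F_p$ is matched by a linear filter, up to logarithms. That analysis can therefore never certify a polynomial advantage of $\ell_1$ graph smoothing over the best linear filter, on any graph. The example in Section 5.3 shows that (i) fails for weight classes with $p<2$.

## 5 Examples

We evaluate Theorem 2 on a path and then give the two extremal instances. The latter use a standard type of bound, proved in Appendix II.

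**Lemma 4.** *Suppose $\mathcal F$ contains orthogonal functions $\phi_1,\dots,\phi_d$ with $\|\phi_l\|=b$ and $|\phi_l|\le1/2$. Then*
$$R_{\rm lin}(\mathcal F)\ge \frac{db^2}{d+\frac43mb^2}.$$

### 5.1 Dependence on $p$: Paths

Take a path with $n\ge m$ nodes, uniform $\mu$, edge weights $n^{p-1}$ and $B=1$. A bump of height $a$ whose support has mass $s<1$ has energy at least $a^ps^{1-p}$. Hence
$$\|\varphi\|^2\le\mathcal E(\varphi)^{2/p}s^{3-2/p}.$$
This gives $\mathsf N(h)\le h^{3-2/p}$ for $h<1$. With $\min\{x,1/m\}\le x^{1/3}m^{-2/3}$ and Hölder's inequality, it also gives $\mathsf S\le m^{-2/3}$.

For $h\ge1/n$, one tent function of width $h$ attains the first bound up to a constant. About $m^{1/3}$ tents of width and height of order $m^{-1/3}$ attain the second. So for $4/m\le\beta\le1$, up to logarithms,
$$R_\beta(\mathcal F_p)\asymp m^{-2/3}+(m\beta)^{-(3-2/p)}.$$
The smallest $\beta$ that permits the optimal rate grows from $m^{-2/3}$ at $p=2$ to $m^{-1/3}$ at $p=1$.

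### 5.2 Sharpness of Theorem 3: Stars

Take an unweighted star on $n=\lfloor\min\{m\beta,\sqrt m\}/3\rfloor\ge2$ nodes, with uniform $\mu$. Put $a=n/\sqrt m$ and $B=a^p$. Lemma 4, applied to the leaf indicators multiplied by $a$, gives $R_{\rm lin}\ge cn/m$.

Each node has mass greater than $(1+1/m)h_\beta$, so the term $\mathsf N$ in the upper bound of Theorem 2 vanishes. At most one bump of a family is nonzero at the center. Every other bump has $\mathcal E(\varphi)\ge(n\|\varphi\|^2)^{p/2}$, so
$$\min\{\|\varphi\|^2,1/m\}\le\|\varphi\|^pm^{p/2-1}\le\mathcal E(\varphi)(m/n)^{p/2}/m.$$
Thus $\mathsf S\le(1+n^{p/2})/m$, and Theorem 2 yields Theorem 3(iii). ∎

### 5.3 Sharpness of Theorem 1: Independent Features

Set
$$\lambda=\log(4m),\quad t=\Big(\frac{m\beta}{8\lambda}\Big)^2,\quad \tau=\sqrt{6\Lambda/m},\quad b=\tau t^{1/p},\quad d=\lceil mb^2\rceil .$$
The assumed range of $\beta$ gives $t\ge1$ and $d\le7\Lambda t^2\le\sqrt m/2$.

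Let $V=\{\pm1\}^d$ with uniform $\mu$. Give node $v$ the feature vector $v$, and take the identity filter. The targets are $f(v)=\langle\mathbf w,v\rangle$ with $|\mathbf w|_p\le b$, and they satisfy $|f|\le b\sqrt d\le1/2$. Lemma 4 gives $R_{\rm lin}\ge3b^2/7$.

*An accurate estimator.* Let $\hat{\mathbf w}=\frac1m\sum_iy_iv_i$, and let $\tilde{\mathbf w}_D$ be its soft thresholding at level $2\tau$. By Hoeffding's inequality, $|\hat{\mathbf w}-\mathbf w|_\infty\le\tau$ with probability at least $1-1/m$. On this event $\tilde{\mathbf w}_D$ has at most $(b/\tau)^p=t$ nonzero entries, and
$$|\tilde{\mathbf w}_D-\mathbf w|_2^2\le\sum_j\min\{|w_j|,3\tau\}^2\le3t\tau^2 .$$

*Regular samples.* For a unit vector $x$,
$$\mathbb E\exp\big((|\langle x,v\rangle|-\lambda)_+\big)\le1+2e^{1/2-\lambda}\le1+1/m.$$
Put $u=2d+\Lambda+1$, and take a $\frac12$-net of the sphere with at most $5^d$ points. By Markov's inequality and a union bound, with probability at least $1-1/m$ we have $\sum_i(|\langle x,v_i\rangle|-\lambda)_+\le u$ for every $x$ in the net. In that case
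$$\Big|\sum_{i\in I}y_iv_i\Big|_2\le2(\lambda|I|+u)\quad\text{for all }I\subset\{1,\dots,m\}.\tag{5.1}$$
Call $D$ *regular* if (5.1) holds and $\tilde{\mathbf w}_D$ has at most $t$ nonzero entries. Soft thresholding is nonexpansive. So for regular $D,D'$ at Hamming distance $r$, and every $v$,
$$|\langle\tilde{\mathbf w}_D-\tilde{\mathbf w}_{D'},v\rangle|\le\sqrt{2t}\cdot\frac{4(\lambda r+u)}m\le\beta r+C\sqrt{t/m}.$$

*A stable estimator.* Using the extension formula of McShane [1934], let $\hat f_D(v)$ be
$$\min_{D'\text{ regular}}\big\{\langle\tilde{\mathbf w}_{D'},v\rangle+\beta\,\mathrm{dist}_{\rm Ham}(D,D')\big\},$$
clipped to $[-1,1]$. This learner is $\beta$-stable on all samples. On regular samples the minimum is within $C\sqrt{t/m}$ of $\langle\tilde{\mathbf w}_D,v\rangle$. Therefore
$$R_\beta\le Ct\tau^2+8/m\le Cb^2t^{1-2/p},$$
which gives $R_{\rm lin}\ge ct^{2/p-1}R_\beta$. Finally, $R_\beta>0$ by the first part of Theorem 1. ∎

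## 6 Conclusion

The advantage of $\ell_p$-regularized learning over linear filtering has to be paid for in uniform stability. It is governed by $m\beta$, with sharp exponent $4/p-2$ for weights and $1-p/2$ for edges. For edges, the cost of stability on each graph is the signal that lies below the resolution $2/(m\beta)$.

These results are information-theoretic and concern the squared loss. The optimal learners know $\mu$ and the class, and we do not claim that they run in polynomial time. The filter in Theorem 3 need not be a function of the Laplacian. We have not optimized the powers of $\log m$.

# Appendices

## I Proof of Theorems

### I.1 Proof Sketch

For Theorem 1, a class that is hard for linear learners contains most of a high-dimensional Gaussian distribution. The mean output of a stable learner is nearly constant under that distribution, so the learner is biased.

For Theorems 2 and 3, we split the target into $O(\Lambda^2)$ pieces along the partitions of Section 3. We charge the error on each piece to a bump family built from the prior. Bump families also give the lower bounds, so the two sides match.

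### I.2 Proof of Theorem 1

Let $\mathcal F$ be a weight class, or a symmetric compact convex class with $p=1$. Let $|\cdot|_{\mathcal F}$ be the norm on its span whose unit ball is $\mathcal F$. Define the Kolmogorov widths
$$\rho_k=\inf_{\dim H\le k}\ \sup_{f\in\mathcal F}\ \inf_{f'\in H}\|f-f'\|.$$
For an orthonormal basis $(e_l)$ of $H$, the linear learner $\sum_le_l\cdot\frac1m\sum_iy_ie_l(v_i)$ is unbiased for the projection of $f$ onto $H$, with variance at most $k/m$. Hence
$$R_{\rm lin}\le\rho_k^2+k/m.\tag{I.1}$$

**A Gaussian in the class.** Fix $k\ge1$ with $\rho_{k-1}>0$. Choose $f_1,\dots,f_k\in\mathcal F$ with maximal Gram determinant. By maximality, each $f_l$ is at distance at least $\rho_{k-1}$ from the span of the others. The inverse Gram matrix therefore has trace at most $k/\rho_{k-1}^2$. So the Gram matrix has $k'\ge k/2$ eigenvalues that are at least $\rho_{k-1}^2/2$.

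Let $\zeta_0=\sum_l\gamma_lf_l$, with independent standard Gaussians $\gamma_l$. Then $\mathbb E|\zeta_0|_{\mathcal F}\le k^{1/p}$. For $p=1$ this is the triangle inequality. For a weight class, write $f_l=g(\mathbf L)\mathbf X\mathbf w_l$ with $|\mathbf w_l|_p\le b$, and use
$$\mathbb E\Big|\sum_l\gamma_l\mathbf w_l\Big|_p^p\le\sum_j\Big(\sum_lw_{lj}^2\Big)^{p/2}\le kb^p .$$

The covariance of $\zeta_0$ has the same nonzero eigenvalues as the Gram matrix. So $\zeta_0$ has the law of $\zeta_1+\zeta_2$, where $\zeta_1$ is isotropic with variance $\rho_{k-1}^2/2$ on a $k'$-dimensional subspace $H$, and $\zeta_2$ is independent and centered. By Jensen's inequality, $\mathbb E|\zeta_1|_{\mathcal F}\le k^{1/p}$.

Now let $\zeta$ be an isotropic Gaussian on $H$ with variance $\sigma^2$ in each direction. Markov's inequality gives
$$\Pr(\zeta\in\mathcal F)\ge0.9\qquad\text{whenever }\sigma\le\sigma_k:=\rho_{k-1}k^{-1/p}/20 .$$
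In what follows, a target outside $[-1,1]^V$ generates labels through its clipped version.

**The statistical bound.** Take $\sigma^2=\min\{\sigma_k^2,1/m\}$. Compare with the target $0$ and use $\mathrm{KL}\le\chi^2$. The mutual information satisfies $I(\zeta;D)\le m\mathbb E\|\zeta\|^2\le k'$.

For $c_1=e^{-21}$, every ball of squared radius $c_1k'\sigma^2$ has probability at most $(ec_1)^{k'/2}=e^{-10k'}$ under $\zeta$. Fano's inequality gives
$$\Pr\big(\|\hat f_D-\zeta\|^2\le c_1k'\sigma^2\big)\le\frac{k'+\log2}{10k'}\le0.2 .$$
With probability at least $0.7$, the target lies in $\mathcal F$ and the squared error exceeds $c_1k'\sigma^2$. Hence
$$R_\beta\ge c\min\{\rho_{k-1}^2k^{1-2/p},\ k/m\}.\tag{I.2}$$

**The stability bound.** Take $k=k^*:=\lceil200(1+m\beta)^2\rceil$ and $\sigma=\sigma_k$. For each $v$, the function $x\mapsto\Phi(x)(v)-\Phi(-x)(v)$ is odd. By Lemma 1 it is $m\beta$-Lipschitz for $\|\cdot\|$. The Gaussian Poincaré inequality, averaged over $v$, gives
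$$\mathbb E\|\Phi(\zeta)-\Phi(-\zeta)\|^2\le(m\beta\sigma)^2 .$$
So $\|\Phi(\zeta)-\Phi(-\zeta)\|^2\le10(m\beta\sigma)^2\le k\sigma^2/4$ with probability at least $0.9$. By Chebyshev's inequality, $\|\zeta\|^2\ge k'\sigma^2/2\ge k\sigma^2/4$ with probability at least $1-8/k'\ge0.9$.

Thus some $f\in\mathcal F$ has $\|f\|^2\ge k\sigma^2/4$ and $\|\Phi(f)-\Phi(-f)\|\le\|f\|$. At one of the targets $\pm f$, the bias is at least $\|f\|/2$. Hence
$$R_\beta\ge c\,\rho_{k^*-1}^2(k^*)^{1-2/p}.\tag{I.3}$$
Both (I.2) and (I.3) are trivial when the width is zero.

**Comparison.** If $\rho_0^2\le1/m$, then $R_{\rm lin}\le\rho_0^2\le CR_\beta$ by (I.2) with $k=1$. Otherwise, let $k$ be the largest integer in $[1,k^*]$ with $\rho_{k-1}^2>k/m$.

- If $k<k^*$, then (I.1) gives $R_{\rm lin}\le3k/m$, while (I.2) gives $R_\beta\ge ck^{1-2/p}\,k/m$.
- If $k=k^*$, then (I.1) gives $R_{\rm lin}\le2\rho_{k^*-1}^2$, and (I.3) applies.

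In each case, $R_{\rm lin}\le C(k^*)^{2/p-1}R_\beta\le C(1+m\beta)^{4/p-2}R_\beta$. ∎

### I.3 Lower Bound in Theorem 2

Fix a bump family with supports $S_i$. By (2.1), $f_\omega=\frac12\sum_i\omega_i\varphi_i$ lies in $\mathcal F_p$ for every sign vector $\omega$. Let $\omega,\omega'$ differ only in coordinate $i$, so that $f_\omega-f_{\omega'}=\pm\varphi_i$.

Suppose first that $\mu(S_i)\le(1-\varepsilon)h_\beta$ for all $i$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$\|(\Phi(f_\omega)-\Phi(f_{\omega'}))\mathbf 1_{S_i}\|\le\frac{\sqrt{\mu(S_i)}}{h_\beta}\|\varphi_i\|_{L^1}\le(1-\varepsilon)\|\varphi_i\|.$$
The norms of the two biases on $S_i$ therefore sum to at least $\varepsilon\|\varphi_i\|$. Their mean square is at least $\varepsilon^2\|\varphi_i\|^2/4$. Averaging over $\omega$ and summing over $i$ gives the bound involving $\mathsf N$.

For an arbitrary family, scale each bump down so that its squared norm becomes $\min\{\|\varphi_i\|^2,1/m\}$. The laws of $D$ under $\omega$ and $\omega'$ have KL divergence at most $\frac43m\|\varphi_i\|^2\le\frac43$. Their total variation distance is therefore at most $\sqrt{2/3}$.

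For any output, the squared errors on $S_i$ against $f_\omega$ and $f_{\omega'}$ sum to at least $\|\varphi_i\|^2/2$. The average of the two expected errors is thus at least $(1-\sqrt{2/3})\|\varphi_i\|^2/4\ge\|\varphi_i\|^2/25$. Averaging and summing, as in Assouad's lemma, gives $R_\beta\ge\mathsf S/25$. ∎

### I.4 Bounding the Error on One Block

Fix $h$, $\pi$ and the partitions of Section 3.1. The next lemma, proved in Appendix II, turns the prior into bumps.

**Lemma 5.** *For $r\ge1/m$ and nonempty $U\subset V$, there are disjointly supported $\varphi_i:V\to[0,1]$ and nodes $z_i\in U$ such that*
$$\sum_i\mathcal E(\varphi_i)\le\frac{C\Lambda^{p+2}B}{r^p},\qquad
\sum_i\mu(U\cap\{\varphi_i=1\})\ge\frac{\mu(U)}2,\qquad
\mu\big(\operatorname{supp}\varphi_i\setminus\mathrm{Ball}(z_i,r)\big)\le m^{-2}.$$

At each level $1\le j<J$, collect the cells of $\mathcal P_j$ into *blocks*.

- The cells of mass below $1/m$ form one *tiny* block. It is light, and we give it the size $s=1/m$.
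- The other cells are sorted by whether they are heavy or light, and by the size $s\in\{1,\frac12,\frac14,\dots\}$ for which their mass lies in $(s/2,s]$.

There are at most $C\Lambda^2$ blocks. Identify a block with the union $U$ of its cells. Write $M=\mu(U)$ and $r=r_j<1$, and set
$$\alpha=\min\{1,\ r(2M/s)^{1/p}\},\qquad \Gamma(a)=M\min\{a^2,\ r^pa^{2-p}\}.$$
Every block has $s\ge1/m$. Every block that is not tiny has $M\ge s/2$.

**Proposition 1.** *Let a block have $M\ge s/2$, and let $0<a\le\alpha$.*

*(a) If $a^2s\le1/m$, then $\Gamma(a)\le C\Lambda^6\,\mathsf S$.*

*(b) If the block is light, then $\Gamma(a)\le C\Lambda^6\,\mathsf N(h+m^{-2})$.*

*Proof.* Apply Lemma 5 to $U$ and $r$. Call $\mu(U\cap\{\varphi_i=1\})$ the *plateau* of $\varphi_i$. By Lemma 3(c), each plateau is at most $s+m^{-2}\le2s$. The plateaus sum to at least $M/2\ge s/4$.

Gather the bumps greedily into bundles whose total plateau lies in $[s/4,3s)$, leaving less than $s/4$ over. The number $k$ of bundles satisfies $k\ge1$ and $M/2\le4sk$, so $k\ge M/(8s)$.

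Let $\theta=\min\{1,(r/a)^p\}$, so that $\Gamma(a)=\theta Ma^2$. The hypotheses give $\theta\ge s/(2M)$, and hence $\theta k\ge1/16$. Keep the $\lceil\theta k\rceil\le17\theta k$ bundles with the smallest sums of energies. The energies of the kept bumps sum to at most
$$C\theta\Lambda^{p+2}B/r^p\le C\Lambda^{3p}B/a^p .$$
After multiplication by $ca/\Lambda^3$, the kept bumps form a bump family. By (2.1), so do their sums over bundles.

There are at least $\theta M/(8s)$ such sums, each of squared norm at least $ca^2s/\Lambda^6$. This proves (a). If the block is light, Lemma 3(b) shows that each individual bump has support of mass at most $h+m^{-2}$. The individual bumps have the same total squared norm as the sums, which proves (b). ∎

Let $P_jf$ be the average of $f$ over the cells of $\mathcal P_j$. For a block $U$ at level $j$, put $\Delta_U=(P_jf-P_{j+1}f)\mathbf 1_U$. Then
$$f=P_Jf+\sum_U\Delta_U+(f-P_1f).\tag{I.4}$$
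Each value of $\Delta_U$ is an average of differences of $f$ within one cell of $\mathcal P_{j+1}$. By Lemma 3(a) and Jensen's inequality,
$$\mathbb E_\pi\|\Delta_U\|_{L^p}^p\le M(64r)^p,\qquad|\Delta_U|\le2.$$
In the same way, $\mathbb E_\pi\|f-P_1f\|^2\le2(8/m)^p\le C\mathsf S$.

**Blocks that are not tiny.** Let $\kappa=\max\{1,\|\Delta_U\|_{L^p}/(M^{1/p}r)\}$, so that $\mathbb E_\pi\kappa\le65$. Since $\Delta_U$ is constant on cells of mass above $s/2$, we have $|\Delta_U|\le2\kappa\alpha$. For $\tau\in(0,\infty]$ and $a=\min\{\alpha,\tau\}$, it follows that
$$\big\|\min\{|\Delta_U|,\tau\}\big\|^2\le\min\big\{M(2\kappa a)^2,\ (2\kappa a)^{2-p}\kappa^pMr^p\big\}\le4\kappa^2\Gamma(a).$$
Taking square roots before averaging gives
$$\mathbb E_\pi\big\|\min\{|\Delta_U|,\tau\}\big\|\le130\sqrt{\Gamma(\min\{\alpha,\tau\})}.\tag{I.5}$$
We do not control the second moment of $\kappa$. This is the reason for using the square root of the risk in Lemma 2.

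**Tiny blocks.** Here $\mathbb E_\pi\|\Delta_U\|^2\le CMr^p$. If $Mr^p\le1/m$, this is at most $C\mathsf S$. Otherwise $M\ge s$, $\alpha=1$ and $Mr^p=\Gamma(1)$, so Proposition 1(a) bounds it by $C\Lambda^6\mathsf S$.

**Dropping the light blocks.** Let $Tf(v)$ be the average of $f$ over the smallest heavy cell of level at least $1$ that contains $v$. Equivalently,
$$Tf=P_Jf+\sum_{U\text{ heavy}}\Delta_U.$$
Put $\Psi=\mathsf S+\mathsf N(h+m^{-2})$ if $h>1/m$. If $h=1/m$, every light block is tiny, and we put $\Psi=\mathsf S$. Apply (I.5) with $\tau=\infty$ and Proposition 1(b) to the light blocks that are not tiny. Summing in (I.4) gives
$$\mathbb E_\pi\|f-Tf\|\le C\Lambda^5\sqrt\Psi.\tag{I.6}$$

### I.5 Upper Bound in Theorem 2

If $h_\beta>1$, then $\mathsf N(h_\beta)=1$ and the zero learner suffices. Otherwise take $h=\max\{h_\beta,1/m\}$. The learner (3.1) is then $\beta$-stable, and $\Psi\le\mathsf S+\mathsf N((1+1/m)h_\beta)$.

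Write $f_Q$ for the average of $f$ over $Q$. There are at most $mJ$ heavy cells, and each has $m\mu(Q)\ge1$. By Bernstein's inequality, for large $C_0$ and any target, with probability at least $1-1/m$ all of them satisfy $|\bar Y_Q-f_Q|\le\tau_Q$.

On this event, (3.1) projects onto an interval that contains $f_Q$. Let $x_Q$ be the value after the update at $Q$, and let $Q'$ be the parent of $Q$. Then
$$|x_Q-f_Q|\le\min\{2\tau_Q,\ |x_{Q'}-f_Q|\}\le|x_{Q'}-f_{Q'}|+\min\{2\tau_Q,\ |f_Q-f_{Q'}|\}.$$
Put $\tau_U=(ms)^{-1/2}$ for a block of size $s$. Iterating, the output before clipping differs from $Tf$ at each node by at most
$$2\tau_V+C\Lambda\sum_{U\text{ heavy}}\min\{|\Delta_U|,\tau_U\},$$
where $\tau_V=C_0\Lambda/\sqrt m$ is the threshold at the root.

By (I.5) and Proposition 1(a), each minimum has norm at most $C\Lambda^3\sqrt{\mathsf S}$ on average over $\pi$. Clipping does not increase the distance to $f$, and the failure event adds at most $4/m\le4\mathsf S$ to the risk. Together with (I.6),
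$$\mathbb E_\pi\big(\mathbb E\|\hat f_D-f\|^2\big)^{1/2}\le C\Lambda^6\sqrt\Psi .$$
The right side does not depend on $\pi$. The deterministic $[-1,1]$-valued $\beta$-stable learners form a compact convex set, so Lemma 2 completes the proof. ∎

### I.6 Proof of Theorem 3(i) and (ii)

Theorem 2 with $\varepsilon=1/2$ gives $\mathsf S+\mathsf N(1/(m\beta))\le CR_\beta$. If $m\beta<1/2$, then $R_\beta\ge c$ and the zero filter proves both claims. Otherwise take $h=\max\{1/(2m\beta),1/m\}$. Since $h+m^{-2}\le2h$, we have $\Psi\le CR_\beta$.

**(i)** Consider the compact convex set of kernels with $0\le K\le1/h$ and $\sum_uK(v,u)\mu(u)=1$ for all $v$. Write $Kf(v)=\sum_uK(v,u)f(u)\mu(u)$. For every prior, the operator $T$ has such a kernel. By (I.6) and Lemma 2 with $\phi(K,f)=\|f-Kf\|$, one kernel satisfies
$$\|f-Kf\|^2\le C\Lambda^{10}R_\beta\quad\text{for all }f\in\mathcal F_p.$$
The associated learner has mean $Kf$. Its variance at each node is at most $1/(mh)\le2\beta$.

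**(ii)** Fix a prior, and estimate $P_Jf$ by $\bar Y_V$. For a heavy block $U$, write $\tau=\tau_U$. There are two linear estimates of $\Delta_U$.

- Replacing the cell averages by the $\bar Y_Q$ gives mean squared error at most $CM\tau^2$.
- Estimating $\Delta_U$ by zero gives an error whose norm has $\pi$-average at most $130\sqrt{\Gamma(\alpha)}$, by (I.5).

Use the first if $M\tau^2\le\Gamma(\alpha)$, and the second otherwise. The choice does not depend on the data. We claim that
$$\min\{\Gamma(\alpha),M\tau^2\}\le\min\{2/s,\ ms\}^{1-p/2}\,\Gamma(\min\{\alpha,\tau\}).\tag{I.7}$$

The prefactor is at least $1$, so the claim is immediate if $\alpha\le\tau$ or $\tau\le r$. If $r<\tau<\alpha$, the left side divided by $\Gamma(\tau)$ equals
$$\min\{(\alpha/\tau)^{2-p},\ (\tau/r)^p\}.$$
The first entry is at most $(ms)^{1-p/2}$. The geometric mean of the two entries, with weights $p/2$ and $1-p/2$, is $(\alpha/r)^{p(1-p/2)}\le(2/s)^{1-p/2}$. This proves (I.7).

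For a heavy block, $s\ge h$, so $\min\{2/s,ms\}\le\min\{4m\beta,\sqrt{2m}\}$. Apply Proposition 1(a), sum over the heavy blocks, and add (I.6) and the error $m^{-1/2}$ of $\bar Y_V$. The resulting linear learner satisfies
$$\mathbb E_\pi\big(\mathbb E\|\hat f_D-f\|^2\big)^{1/2}\le C\Lambda^5\Big(\min\{1+m\beta,\sqrt m\}^{1-p/2}R_\beta\Big)^{1/2}.$$
It has the form $\frac1m\sum_iK(v,v_i)y_i$ with $|K|\le2Jm$. Lemma 2, applied to this compact convex set of kernels, proves (ii). ∎

## II Proof for Lemmas

### II.1 Deferred Proof for Lemma 3

By induction, the atoms have diameter at most $r_j$. Every node of an attached atom is then within $2r_j$ of its group, so cells have diameter at most $2r_j+4r_j+2r_j=r_{j+1}$. This proves (a). Since $4r_J\ge2$, the set $V$ is a group at level $J$, and it is chosen first.

Note that any collection of atoms meeting a given ball of radius $r_j$ forms a group.

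For (b), the light cells are exactly those formed in step 3. If $\mu(\mathrm{Ball}(v,r_j))\ge h$, the atoms meeting this ball form a group of mass at least $h$. So one of them was assigned in step 1. The atom of $v$ was then assigned in step 1 or step 2, and its cell is heavy.

For (c), consider the moment when the first cell of $U$ was started. All atoms of $U$ were still unassigned, and the heaviest available group had mass at most $s$. The atoms of $U$ that meet the ball formed an available group, so their mass is at most $s$. ∎

### II.2 Deferred Proof for Lemma 4

Condition on $v_1,\dots,v_m$. Define $x_l=(\phi_l(v_i))_i$ and $c_l=(\langle K_i,\phi_l\rangle_{L^2(\mu)}/b)_i$ in $\mathbb R^m$. Under the target $\phi_l$, the labels are independent with variance at least $3/4$. By Bessel's inequality, the conditional risk is at least
$$(b-\langle x_l,c_l\rangle)^2+\tfrac34\sum_j|c_j|_2^2.$$
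Averaging over $l$ and using the Cauchy–Schwarz inequality gives the lower bound
$$\sum_l\Big[\frac{(b-\langle x_l,c_l\rangle)^2}d+\frac34|c_l|_2^2\Big]\ge\sum_l\frac{b^2}{d+\frac43|x_l|_2^2}.$$
Since $\mathbb E|x_l|_2^2=mb^2$, Jensen's inequality finishes the proof. ∎

### II.3 Deferred Proof for Lemma 5

**A random function that separates distant nodes.** Let $L=16m^2$. Draw $f_1,\dots,f_L$ from $\pi$ and uniform signs $\epsilon_1,\dots,\epsilon_L$, all independently. Set
$$\xi=\frac2r\sum_{l=1}^L\epsilon_l\,l^{-1/p}f_l .$$
For real $a_l$ we have $\mathbb E|\sum_l\epsilon_la_l|^p\le(\sum_la_l^2)^{p/2}\le\sum_l|a_l|^p$. Applied on each edge, this gives
$$\mathbb E\,\mathcal E(\xi)\le(2/r)^p(1+\log L)B.\tag{II.1}$$

Suppose $\delta(u,v)>r$, and let $W=|2(f(u)-f(v))/r|^p$ with $f\sim\pi$. Then $W\le L$ and $\mathbb EW\ge2$, so
$$\sum_{l=1}^L\Pr(W\ge l)=\mathbb E\lfloor W\rfloor\ge1 .$$
With probability at least $1-1/e$, some term of $\xi(u)-\xi(v)$ therefore has modulus at least $1$. Given all other variables, at least one of the two signs of that term makes the sum have modulus at least $1$. Hence
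$$\Pr\big(|\xi(u)-\xi(v)|\ge1\big)\ge0.3.\tag{II.2}$$

**A random grid.** Choose $k\le C\Lambda$ with $0.7^k\le1/(16m^2)$. Take independent copies $\xi_1,\dots,\xi_k$ of $\xi$ and an independent uniform shift $\vartheta\in[0,1]^k$. Let
$$\Xi(v)=(\xi_1(v),\dots,\xi_k(v))+\vartheta.$$
For each half-open unit lattice cube $Q\subset\mathbb R^k$, define
$$\varphi_Q(v)=\min\{1,\ 32k\operatorname{dist}_\infty(\Xi(v),Q^c)\}.$$
These functions have disjoint supports, and at most two of them vary along any edge. Therefore
$$\sum_Q\mathcal E(\varphi_Q)\le2(32k)^p\sum_{i=1}^k\mathcal E(\xi_i).$$
By (II.1) and Markov's inequality, this is at most $C\Lambda^{p+2}B/r^p$ with probability at least $1/2$.

**Selecting the bumps.** Let $Q$ be the cube containing $\Xi(v)$. Call $v$ *good* if $\varphi_Q(v)=1$ and the nodes outside $\mathrm{Ball}(v,r)$ that are mapped into $Q$ have mass at most $m^{-2}$.

The first condition fails with probability at most $2k/(32k)=1/16$. By (II.2), the expected mass in the second condition is at most $0.7^k$, so it also fails with probability at most $1/16$. The expected mass of the nodes of $U$ that are not good is thus at most $\mu(U)/8$. With probability at least $3/4$, the good nodes carry at least half of the mass of $U$.

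Fix an outcome for which both this event and the energy bound hold. Keep the cubes that contain the image of a good node of $U$, and let $z_i$ be such a node. The corresponding functions $\varphi_Q$ have all three stated properties. ∎
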